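\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{numex}{Example}
\newtheorem{remarks}{Remark}
\newtheorem{definition}{Definition}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\d{\mathbf{d}}
\def\r{\mathbf{r}}
\def\s{\mathbf{s}}
\def\v{\mathbf{v}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\ee{\mathrm{e}}
\newcommand{\lambdab}{\boldsymbol{\lambda}}

\begin{document}

\title{Limits of Periodic Subset Selection \\ in Switches with Target Outflow Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dua and Bambos proposed to schedule an $N\times N$ input queued switch from a subset of $N$ configurations, the circular shifts of one permutation, and to select a new subset every $P$ time-slots. This paper studies what the period $P$ costs in distortion, defined as the long-run mean total absolute deviation of the outflow streams from their target profiles. Targets are independent Bernoulli variables, the port load $\rho<1$ is fixed, and $N$ grows.

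Under uniform loading, with $P$ fixed and $\rho P$ not an integer, the least achievable distortion is $\Theta(N^{2-1/\lceil\rho P\rceil})$. The exponent is therefore a staircase function of the load. For $P\ge\ln N$ the least distortion is $\Theta(N^2)$, the same order as when the subset never changes. Under the worst loading with port load at most $\rho$, it is $\Theta(N)$ if $\rho P<1$ and $\Theta(N^2P)$ if $\rho P>1$. In the second case the MSL-pSEL($P$) policy of Dua and Bambos has the optimal worst-case order, but so does a policy that holds one matching for $P$ slots.

The lower bounds apply even to schedulers that know all future targets, release packets early, and choose when to change subsets, provided they change at most once per $P$ slots on average. The upper bounds are attained by causal policies that never release a packet early.
\end{abstract}

\section{Introduction}

A stream of real-time traffic needs its packets to leave a switch close to prescribed times. Dua and Bambos \cite{db} model this by giving each stream of an input queued (IQ) switch a {\em target outflow profile}, and they penalize the scheduler whenever a stream leads or lags its profile. Their Maximum Sum of Lags (MSL) policy computes a maximum weight matching in every time-slot.

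To reduce this cost, they partition the $N!$ configurations into {\em subsets}, each consisting of the $N$ circular shifts of one permutation. Their policy MSL-pSEL($P$) selects a subset by a matching computation once every $P$ slots and uses the best member of that subset in between. Its cost per slot is ${\cal O}(N^3/P+N^2)$, which is ${\cal O}(N^2)$ when $P$ is of order $N$. They show that expected lags stay bounded under every admissible i.i.d.\ load. Their drift estimates bound the total lag by ${\cal O}(N^2)$ for fixed $P$, and they give no lower bound.

We ask how well {\em any} scheduler can track the targets if it changes subset only once per $P$ slots. Such a scheduler can still use a different configuration in every slot, so it is not obvious that it loses much. The answer depends on $\rho P$, the mean number of packets that a port of load $\rho$ must release per subset.

\subsection{Related work}

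When all configurations are available, Neely, Modiano and Cheng \cite{nmc} showed that schedules which ignore the queues have mean delay $\Omega(N)$, whereas batching achieves ${\cal O}(\log N)$ at fixed load. Shah, Walton and Zhong \cite{swz} and, recently, Ameen and Wang \cite{aw} study the joint dependence of the backlog on $N$ and $1-\rho$. We keep $\rho$ fixed and make no claim about that dependence.

Shah and Kopikare \cite{sk} give upper bounds on delay for approximate maximum weight matchings. Jhunjhunwala and Maguluri \cite{jm} show that several low complexity policies retain the heavy-traffic behavior of maximum weight matching. In switches with reconfiguration delay \cite{wmj}, changes are infrequent, but a single matching is held between them. Lower bounds for that model do not apply here, because a subset reaches all $N^2$ queues. Schedules built from shifts also occur in multi-hop reconfigurable networks \cite{baral}, where fractional powers of $N$ come from the number of hops. Our packets make one hop. In spirit, our question resembles the tradeoff between control resources and delay studied for load balancing in \cite{gtz}. We know of no earlier lower bound in terms of the rate of subset selection.

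Several tools are borrowed. Batching is from \cite{nmc}, and leftover packets are passed to a later stage in \cite{aw}. Our analysis of maximal matchings is of the kind used in \cite{cl,neely}, and the proof of Theorem \ref{th:msl} is the standard drift argument of \cite{sk,db}. The upper bound for uniform loading uses the hypergraph colouring theorem of Pippenger and Spencer \cite{ps} and Kahn \cite{kahn}. The hard load of Section \ref{ssec:dilated} uses the collision count familiar from universal hashing \cite{cw}.

\subsection{Contributions}

Table \ref{tab:main} summarizes the results. There are two main contributions.

First, we find the optimal order of distortion under uniform loading for every fixed $P$ with $\rho P$ not an integer. The ${\cal O}(N^2)$ guarantee of \cite{db} can be improved by a factor $N^{1/\lceil\rho P\rceil}$, and no further. Our policy obtains the gain by grouping packets whose input ports form an arithmetic progression. The gain disappears once $P\ge\ln N$.

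Second, for $\rho P>1$ we construct a load under which every policy has distortion $\Omega(N^2P)$. This matches MSL-pSEL($P$), so its worst-case distortion can be improved only by a constant factor. At $P=N$, the period that gives it ${\cal O}(N^2)$ complexity, every policy has worst-case distortion $\Omega(N^3)$, whereas MSL has ${\cal O}(N^2)$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Loading} & $\rho P<1$ & $\rho P>1$, $P$ fixed & $P\ge\ln N$\\
\hline
Uniform & $\Theta(N)$ & $\Theta(N^{2-1/\lceil\rho P\rceil})$ if $\rho P\notin\Z$ & $\Theta(N^2)$\\
\hline
Worst case & $\Theta(N)$ & $\Theta(N^2)$ & $\Theta(N^2P)$\\
\hline
\end{tabular}
\caption{Least distortion with subset period $P$, for i.i.d.\ targets, fixed $\rho<1$ and $N\to\infty$.}
\label{tab:main}
\end{table}

\subsection{Organization of the paper}

Section \ref{sec:model} defines the model and the class of policies. Section \ref{sec:uniform} treats uniform loading and Section \ref{sec:worst} treats the worst case. Section \ref{sec:conclusion} states what remains open. All proofs are in the Appendix.

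\subsection{Notations and conventions}

Ports are indexed by $\Z_N$, the integers modulo $N$. Arrays are in boldface, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, and $\|\cdot\|_1$, $\|\cdot\|_2$ are entrywise norms. The period $P$ is a positive integer. The symbols ${\cal O}$, $\Omega$ and $\Theta$ refer to $N\to\infty$, with constants that may depend on $\rho$, and also on $P$ when $P$ is said to be fixed. A term $o(T)$ refers to a time horizon $T\to\infty$ with everything else fixed.

\section{Distortion under Limited Subset Selection}
\label{sec:model}

\subsection{Switching model}

We use the i.i.d.\ model of \cite{db}. The virtual output queue (VOQ) $(i,j)$ holds an unlimited supply of packets from input $i$ to output $j$. It has a {\em target} in slot $t$ if $x^t_{ij}=1$. The $x^t_{ij}$ are independent Bernoulli variables with means $\lambda_{ij}$. For $\rho\in(0,1)$, let $\Lambda_\rho$ be the set of nonnegative matrices $\lambdab$ whose row and column sums are at most $\rho$. {\em Uniform loading} means $\lambda_{ij}=\rho/N$ for all $i,j$.

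In slot $t$ the switch serves a matching, written as a zero-one matrix $\r^t$. The {\em deviation} is $\d^t=\sum_{\tau\le t}(\r^\tau-\x^\tau)$. Positive entries are leads and negative entries are lags.

\begin{definition}
The {\bf distortion} of a policy is
\[
D=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\|\d^t\|_1 .
\]
\end{definition}

\begin{remarks}
A convex cost $\phi\ge0$ with $\phi(0)=0$ satisfies $\phi(z)\ge\min\{\phi(1),\phi(-1)\}\,|z|$ on the integers. Our lower bounds therefore also hold for the quadratic cost emphasized in \cite{db}.
\end{remarks}

\subsection{Policies with subset period $P$}

A permutation $\sigma$ of $\Z_N$ generates a {\em circular subset} of $N$ configurations. The member with {\em shift} $s\in\Z_N$ connects each output $j$ to input $\sigma(j)+s$. These are the subsets of \cite{db}, written from the output side.

\begin{definition}
\label{def:class}
A policy has {\bf subset period} $P$ if it selects circular subsets ${\cal S}^1,{\cal S}^2,\ldots$ such that each $\r^t$ is contained in a member of ${\cal S}^t$, and
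\[
\E\,\#\{2\le t\le T:{\cal S}^t\ne{\cal S}^{t-1}\}\le T/P+o(T).
\]
\end{definition}

Such a policy may be randomized, may know $\lambdab$ and all future targets, and may let streams lead. Our upper bounds use a much smaller class. Divide time into {\em frames} of $P$ slots. A {\em frame policy} uses only past and present targets, never lets a stream lead, and changes subset only at the start of a frame.

\section{Uniform Loading}
\label{sec:uniform}

\subsection{The lower bound}

The following heuristic explains the exponent. Suppose packets must leave within $W$ slots of their targets. A given VOQ then has a usable target with probability about $W/N$. Once the shifts of a frame are fixed, the only choice left for output $j$ is its position $\sigma(j)$, which has $N$ possible values. So the output can release $k$ packets in the frame only if $N(W/N)^k$ is at least of order one. It must release $\rho P$ packets per frame on average, and hence must often release $\lceil\rho P\rceil$.

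\begin{theorem}
\label{th:lower}
Fix $\rho\in(0,1)$. Under uniform loading, every policy with subset period $P$ satisfies:
\begin{enumerate}
\item[(a)] $D=\Omega(N^{2-1/\lceil\rho P\rceil})$ if $P$ is fixed;
\item[(b)] $D=\Omega(N^2)$ if $P\ge\ln N$, with a constant depending only on $\rho$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

\subsection{The Progression Batching (PB) policy}
\label{ssec:pb}

Let $k=\lfloor\rho P\rfloor+1$, so that $\rho P<k\le P$. Group the frames into {\em epochs} of $b$ frames, or $B=bP$ slots. The targets of an epoch form a {\em batch}, viewed as a bipartite multigraph on the $2N$ ports. Serving a target means releasing a packet from its VOQ. Each batch is handled in the next epoch, in two steps.

\begin{enumerate}
\item The first $F$ frames serve part of the batch, as described below. The rest of the batch then joins a {\em pool}.
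\item Each of the other $G=b-F$ frames uses one slot to serve a maximal matching of the pool.
\end{enumerate}

If $k=1$, take $F=\lfloor(1+\rho P)b/2\rfloor$. Leave for the pool every target whose input or output has more than $F$ targets in the batch. By K\H{o}nig's edge colouring theorem the others split into $F$ matchings. Serve one matching per frame.

If $k\ge2$, let $q=1-(1-\rho/N)^B$ and $F=\lfloor qN/k\rfloor$. Frame $f\in\{1,\ldots,F\}$ uses the shifts $0,f,\ldots,(k-1)f$ in its first $k$ slots. Call $(f,a,j)$ a {\em progression} if each of the VOQs
\begin{equation}
(a,j),\ (a+f,j),\ \ldots,\ (a+(k-1)f,j)
\label{eq:prog}
\end{equation}
has a target in the batch. A family of progressions is {\em compatible} if no two share a VOQ, a pair $(f,a)$, or a pair $(f,j)$. Choose a largest compatible family, uniformly at random. For each $f$, the assignments $\sigma(j)=a$ made by its progressions extend to a permutation $\sigma$. Frame $f$ uses the subset generated by $\sigma$ and serves $k$ targets for each of those progressions.

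PB is a frame policy, since every packet is released against a distinct earlier target.

\begin{theorem}
\label{th:upper}
Fix $\rho\in(0,1)$ and $P$, and let $k=\lfloor\rho P\rfloor+1$. For a suitable constant $C=C(\rho,P)$, the PB policy with $b=\lceil CN^{1-1/k}\rceil$ has $D={\cal O}(N^{2-1/k})$ under uniform loading. If $k=1$, the bound $D={\cal O}(N)$ holds uniformly over all $\lambdab\in\Lambda_\rho$.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:upper}.
\end{IEEEproof}

When $\rho P$ is not an integer, $\lfloor\rho P\rfloor+1=\lceil\rho P\rceil$, so Theorems \ref{th:lower}(a) and \ref{th:upper} match.

\begin{numex}
Let $P=4$. The least distortion has order $N$, $N^{3/2}$, $N^{5/3}$ and $N^{7/4}$ for $\rho$ in $(0,\frac14)$, $(\frac14,\frac12)$, $(\frac12,\frac34)$ and $(\frac34,1)$, respectively. Knowledge of future targets and permission to lead change none of these orders.
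\end{numex}

\begin{remarks}
PB shows what the subset constraint permits. We make no claim about its running time.
\end{remarks}

\section{Worst-Case Loading}
\label{sec:worst}

\subsection{The MSL-pSEL($P$) policy}

Let $\y^t=\x^t-\d^{t-1}$ be the lag just before service in slot $t$. The {\em weight} of a configuration $\v$ is $\langle\y^t,\v\rangle$. At the start of a frame, MSL-pSEL($P$) finds a configuration $\v^\star$ of maximum weight. In each slot of the frame it uses a heaviest member of the subset containing $\v^\star$. The policy MSL-SS of \cite{db} does the same with one subset that never changes. Let HOLD($P$) be the policy that uses $\v^\star$ itself throughout the frame. All three serve a connected VOQ only if its entry of $\y^t$ is positive, so all three are frame policies.

\begin{theorem}
\label{th:msl}
For all $N$, $P$ and $\lambdab\in\Lambda_\rho$, both MSL-pSEL($P$) and HOLD($P$) have $D\le N^2P/(1-\rho)$. Under uniform loading, MSL-SS has $D\le N^2/(1-\rho)$.
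\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:msl}.
\end{IEEEproof}

The second statement matches Theorem \ref{th:lower}(b). We now show that the first cannot be improved in order.

\subsection{A load that defeats circular shifts}
\label{ssec:dilated}

Suppose $\rho P>1$, and put $\gamma=\rho-1/P$. For large $N$, Bertrand's postulate gives an integer $n$ such that $n+1$ is prime and $N/4<n+1\le N/2$. Let $m=\lceil\rho\gamma^2n/48\rceil$. For $j=1,\ldots,n$ define
\[
I_j=\{ju \bmod (n+1):u=1,\ldots,m\}\subseteq\{1,\ldots,n\}.
\]
The {\em dilated load} has $\lambda_{ij}=\rho/m$ for $1\le j\le n$ and $i\in I_j$, and is zero elsewhere. Each $I_j$ has $m$ elements, and each $i\in\{1,\ldots,n\}$ lies in exactly $m$ of these sets. Hence the load is in $\Lambda_\rho$.

This load is hard because two distinct shifts can both be useful at only a small fraction of the outputs. To keep up, the scheduler must repeat shifts, and so must release packets in bursts from VOQs whose targets are far apart.

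\begin{theorem}
\label{th:worst}
For each $\rho\in(0,1)$ there are $c>0$ and $N_0$ with the following property. For all $N\ge N_0$ and all $P>1/\rho$, every policy with subset period $P$ has $D\ge cN^2P$ under the dilated load.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:worst}.
\end{IEEEproof}

Thus, when $\rho P>1$, access to the other $N-1$ members of a subset improves the worst case over HOLD($P$) by at most a constant factor. When $\rho P<1$, Theorems \ref{th:lower}(a) and \ref{th:upper} give the worst-case order $N$. This completes Table \ref{tab:main}.

\subsection{Other subset constructions}

The dilated load exploits the arithmetic of circular shifts. At higher loads, no other construction of orthogonal subsets avoids the loss. As in \cite{db}, a set of configurations is {\em orthogonal} if no VOQ is served by two of its members.

\begin{theorem}
\label{th:heavy}
For each $\rho\in(\frac12,1)$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $P>1/(2\rho-1)$. Let $\lambda_{00}=\rho$, let $\lambda_{ij}=\rho/(N-1)$ when $i$ and $j$ are both nonzero, and let all other rates be zero. Then every policy with subset period $P$ has $D\ge cN^2P$, even if Definition \ref{def:class} is widened to allow all orthogonal sets of configurations.
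\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:heavy}.
\end{IEEEproof}

Here a single heavy stream, which shares no port with the uniform traffic, forces the worst-case order.

\section{Conclusion}
\label{sec:conclusion}

For i.i.d.\ targets at fixed load, periodic subset selection preserves throughput but has an unavoidable cost in distortion once $\rho P>1$. Under uniform loading with fixed $P$, the optimal exponent rises as $\rho P$ passes each integer. In the worst case the distortion is proportional to $N^2P$, and MSL-pSEL($P$) already attains this order.

Some cases remain open. When $\rho P$ is an integer $k$, our uniform bounds only place the exponent between $2-1/k$ and $2-1/(k+1)$. We do not determine the worst case at $\rho P=1$, the exact uniform order when $P$ grows more slowly than $\ln N$, or the order that MSL-pSEL($P$) itself attains under uniform loading. Our constants are not optimized, so the bounds do not predict the behavior of the $16\times16$ switch simulated in \cite{db}.

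\section{Appendix}

\subsection{Preliminaries for the lower bounds}

In proving a lower bound we may assume $D<\infty$. Give the $u$th packet of a VOQ the slot $\tau$ of its $u$th target and the slot $\tau'$ of its $u$th departure, with value $\infty$ if there is none. For a horizon $T$, call the packet {\em complete} if $\tau,\tau'\le T$. Its {\em displacement} is $|\tau-\tau'|$.

\begin{lemma}
\label{lem:pair}
The expected total displacement of the complete packets is at most $DT+o(T)$. The expected number of complete packets of VOQ $(i,j)$ is $\lambda_{ij}T-o(T)$.
\end{lemma}

\begin{IEEEproof}
The quantity $|d^t_{ij}|$ counts the packets of the VOQ for which exactly one of $\tau,\tau'$ is at most $t$. Hence a packet contributes $|\min(\tau,T+1)-\min(\tau',T+1)|$ to $\sum_{t\le T}\|\d^t\|_1$. This proves the first claim.

A packet with $\tau\le T-\sqrt T$ and $\tau'>T$ contributes at least $\sqrt T$, so the expected number of such packets is $o(T)$. At most $\sqrt T+1$ packets of a VOQ have $T-\sqrt T<\tau\le T$. This proves the second claim.
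\end{IEEEproof}

Fix a positive integer $p$ and let $T$ be a multiple of $p$. Cut $\{1,\ldots,T\}$ into {\em blocks} of $p$ slots, and cut again wherever the subset changes. Call the resulting intervals {\em pieces}. A piece has at most $p$ slots and uses one subset. The number $K$ of pieces satisfies
\begin{equation}
\E K\le\nu T+o(T),\qquad \nu=\frac1P+\frac1p .
\label{eq:pieces}
\end{equation}
For each slot $t$, fix a member of the current subset that contains $\r^t$. For circular subsets, fix one generator per piece and let $s_t$ be the shift of that member.

\subsection{Proof of Theorem \ref{th:lower}}
\label{app:lower}

\begin{lemma}
\label{lem:window}
Under uniform loading, for all integers $k,p\ge1$ and $W\ge0$,
\begin{equation}
D\ge(W+1)N\left[\rho-(k-1)\nu-\frac{p\ln N}{N}-2\theta\right],
\qquad
\theta=N\left(\frac{\ee\,p\,(p+2W)\rho}{kN}\right)^{k}.
\label{eq:window}
\end{equation}
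\end{lemma}

\begin{IEEEproof}
Fix a block, and extend it by $W$ slots on each side to form its {\em window}. Let $\s\in\Z_N^p$. Call output $j$ {\em $\s$-rich} if, for some $a\in\Z_N$, the set of VOQs $\{(a+s,j):s\text{ is an entry of }\s\}$ has at least $k$ targets in the window.

For fixed $a$, the number of these targets is binomial with at most $p(p+2W)$ trials and success probability $\rho/N$. The bound $\binom{z}{k}\le(\ee z/k)^k$ and a union bound over $a$ show that $j$ is $\s$-rich with probability at most $\theta$.

Let $X_{\s}$ be the number of $\s$-rich outputs, and let $M=\max_{\s}X_{\s}$. Distinct outputs have independent targets, so
\[
\E\,\ee^{X_{\s}}\le(1+(\ee-1)\theta)^N\le\ee^{2\theta N}.
\]
By Jensen's inequality,
\begin{equation}
\E M\le\ln\sum_{\s}\E\,\ee^{X_{\s}}\le p\ln N+2\theta N.
\label{eq:rich}
\end{equation}
The variable $M$ depends on the targets alone, and not on the policy.

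Call a complete packet {\em near} if its displacement is at most $W$. Consider a piece of length $\ell$ in the block, with generator $\sigma$. Choose $\s\in\Z_N^p$ whose entries include all the shifts of the piece. The near packets that leave output $j$ during the piece have distinct targets in the window, and they belong to VOQs $(\sigma(j)+s,j)$ with $s$ an entry of $\s$. There are at most $k-1$ of them unless $j$ is $\s$-rich, and at most $\ell$ in any case. So at most $(k-1)N+\ell M$ near packets leave during the piece.

Sum over the pieces and use (\ref{eq:pieces}) and (\ref{eq:rich}). The expected number of near packets is at most
\[
\big[(k-1)\nu N+p\ln N+2\theta N\big]T+o(T).
\]
By Lemma \ref{lem:pair}, it is at least $\rho NT-DT/(W+1)-o(T)$. Divide by $T$ and let $T\to\infty$.
\end{IEEEproof}

{\em Part (a), $\rho P\le1$.} If output $j$ has at least two targets in slot $t$, then $\sum_i d_{ij}$ falls by at least one, so $\sum_i(|d^{t-1}_{ij}|+|d^t_{ij}|)\ge1$. This event has probability tending to $1-(1+\rho)\ee^{-\rho}>0$. Hence $D=\Omega(N)$.

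{\em Part (a), $\rho P>1$.} Take $k=\lceil\rho P\rceil\ge2$ and $\xi=\rho-(k-1)/P>0$. Let $p=\lceil4k/\xi\rceil$ and $W=\lfloor cN^{1-1/k}\rfloor$. Then $\rho-(k-1)\nu\ge3\xi/4$, and $\theta\to(2\ee pc\rho/k)^k$. Choose $c>0$ so that this limit is below $\xi/8$. For large $N$ the bracket in (\ref{eq:window}) is at least $\xi/4$, and so $D\ge(c\xi/4)N^{2-1/k}$.

{\em Part (b).} Take $p=\lceil\ln N\rceil\le P$, $k=\lceil\rho p/4\rceil$ and $W=\lfloor\ee^{-8/\rho}N/(12\ee)\rfloor$. Then $\nu\le2/p$, so $(k-1)\nu\le\rho/2$. Also $p\rho/k\le4$, and $p+2W\le\ee^{-8/\rho}N/(4\ee)$ for large $N$. Therefore
\[
\theta\le N\ee^{-8k/\rho}\le N\ee^{-2p}\le1/N.
\]
The bracket in (\ref{eq:window}) is at least $\rho/4$ for large $N$, which gives $D=\Omega(N^2)$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:upper}}
\label{app:upper}

We first show that the pool stays small if it receives a small part of each batch.

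\begin{lemma}
\label{lem:pool}
Let $\lambdab\in\Lambda_\rho$ and $G\ge1$. Suppose that, at every port, a batch adds at most $G/4$ edges to the pool in expectation. Then $D\le2NB+4NB^2/G$.
\end{lemma}

\begin{IEEEproof}
Fix an epoch. Let $Y_u'$ and $Y_u$ be the degree of port $u$ in the pool at its start and at its end. Let $A_u$ and $g_u$ count the edges added and removed at $u$, so that $Y_u+g_u=Y'_u+A_u$. Write $Q=\frac12\sum_uY_u$ and $Q'=\frac12\sum_uY'_u$ for the pool sizes.

An edge $(i,j)$ that survives the epoch meets each of the $G$ maximal matchings, so $g_i+g_j\ge G$. Summing over the surviving edges gives $\sum_uY_ug_u\ge GQ$. Hence
\[
\sum_u(Y_u+g_u)^2\ge\sum_uY_u^2+2GQ.
\]
The $A_u$ depend only on the batch being handled and on fresh randomness, so they are independent of the $Y'_u$. Each $A_u$ is at most a sum of independent Bernoulli variables with total mean at most $B$, so $\E A_u^2\le B+B^2\le2B^2$. It follows that
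\[
\E\sum_uY_u^2+2G\,\E Q\le\E\sum_u(Y'_u)^2+G\,\E Q'+4NB^2.
\]
The pool starts empty. Summing over epochs shows that the average of $\E Q$ is at most $4NB^2/G$.

At any time, an unserved target belongs to the current batch, to the previous batch, or to the pool as it stood at the start of the epoch. A batch has expected size at most $NB$, and no stream leads. The bound follows.
\end{IEEEproof}

{\em The case $k=1$.} Here $G\ge(1-\rho P)b/2$ and $F-\rho Pb\ge(1-\rho P)b/2-1$. Condition on the presence of a given target. The number of other targets of the batch at its input has mean and variance at most $\rho Pb<b$, and the same holds at its output. By Chebyshev's inequality, the target enters the pool with probability at most $c'/b$ for large $b$, where $c'$ depends only on $\rho P$. Each port therefore adds at most $c'$ edges in expectation. For a large constant $b$ this is below $G/4$, and Lemma \ref{lem:pool} gives $D={\cal O}(N)$.

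{\em The case $k\ge2$.} The {\em codegree} of a hypergraph is the largest number of edges containing two given distinct vertices. We use the following form of the theorem of Pippenger and Spencer \cite{ps} and Kahn \cite{kahn}; see \cite[Theorem 2.4]{survey}.

\begin{quote}
For every $r$ and $\epsilon>0$ there is $\delta>0$ such that the edges of any $r$-uniform hypergraph with maximum degree at most $\Delta$ and codegree at most $\delta\Delta$ can be partitioned into at most $(1+\epsilon)\Delta$ matchings.
\end{quote}

Define a $(k+2)$-uniform hypergraph $H_0$. Its vertices are the $N^2$ VOQs, one input token for each pair $(f,a)$, and one output token for each pair $(f,j)$, where $1\le f\le F$. For every triple $(f,a,j)$ there is an edge consisting of its two tokens and the $k$ VOQs in (\ref{eq:prog}). These VOQs are distinct, because $kF\le qN<N$. Each token has degree $N$ and each VOQ has degree $kF$.

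The codegree of $H_0$ is at most $k^2$. Indeed, two tokens lie in at most one common edge, and a token and a VOQ lie in at most $k$. If two VOQs $(i,j)$ and $(i',j)$ occupy places $u\ne u'$ in (\ref{eq:prog}), then $i-i'\equiv(u-u')f\pmod N$. Since $kF<N$, the pair $(u,u')$ determines $f$, and then $a$.

Call a VOQ {\em occupied} if it has a target in the batch. VOQs are occupied independently with probability $q$. Let $H$ consist of the edges of $H_0$ whose VOQs are all occupied. The matchings of $H$ are exactly the compatible families of progressions. Put $\mu=Nq^k$, so that $\E|H|=FN\mu$.

\begin{lemma}
\label{lem:nibble}
For every $\epsilon\in(0,1)$ there is $\mu_0=\mu_0(k,\epsilon)$ such that, if $\mu\ge\mu_0$, a largest matching of $H$ has expected size at least $(1-3\epsilon)FN$.
\end{lemma}

\begin{IEEEproof}
Let $\Delta=(1+\epsilon)\mu$. Fix an edge $\eta$ of $H_0$ and a vertex $v\in\eta$, and condition on $\eta\in H$. At most $(k+1)k^2$ edges through $v$ contain another vertex of $\eta$. Let $Z$ count the remaining edges of $H$ through $v$.

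A candidate for this count is in $H$ exactly when its VOQs other than $v$ are occupied. Those VOQs are not in $\eta$, so the conditioning does not affect them. Hence $\E Z\le Nq^k=\mu$ if $v$ is a token, and $\E Z\le kFq^{k-1}\le\mu$ if $v$ is a VOQ. Each candidate shares a VOQ other than $v$ with at most $k^3$ candidates, itself included, and is independent of each of the others. So $\mathrm{Var}\,Z\le k^3\mu$.

Suppose $\epsilon\mu/2\ge(k+1)k^2$. By Chebyshev's inequality, $v$ has degree above $\Delta$ in $H$ with conditional probability at most $4k^3/(\epsilon^2\mu)$. For large $\mu$, therefore, $\eta$ contains such a vertex with conditional probability at most $\epsilon$.

Delete every edge of $H$ that contains a vertex of degree above $\Delta$. The remaining hypergraph has at least $(1-\epsilon)FN\mu$ edges in expectation. Its maximum degree is at most $\Delta$, and its codegree is at most $k^2\le\delta\Delta$ for large $\mu$. By the quoted theorem, its largest matching has expected size at least
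\[
\frac{(1-\epsilon)FN\mu}{(1+\epsilon)\Delta}\ge(1-3\epsilon)FN.
\]
\end{IEEEproof}

Let $\beta=\rho P/k<1$ and $\epsilon=(1-\beta)/(16k)$. Choose $C$ so that $(\rho PC)^k>\mu_0(k,\epsilon)$. Since $B\to\infty$ and $B/N\to0$, we have $q\sim\rho B/N$, $kF\sim\rho B$ and $\mu\to(\rho PC)^k$. Also $q\le\rho B/N$, so $F\le\beta b$ and $G\ge(1-\beta)b$.

A batch has $\rho BN$ targets in expectation. By Lemma \ref{lem:nibble}, Step 1 serves at least $(1-3\epsilon)kFN$ of them in expectation. For large $N$, the expected number that enter the pool is therefore at most $4\epsilon\rho BN$.

The hypergraph $H_0$, the law of the batch, and the uniform choice of a largest matching are all invariant under translations of the inputs and of the outputs. So every port receives the same expected number of pool edges. This number is at most
\[
4\epsilon\rho B\le4\epsilon kb=(1-\beta)b/4\le G/4.
\]
Lemma \ref{lem:pool} now gives $D={\cal O}(NB)={\cal O}(N^{2-1/k})$.\hfill$\blacksquare$

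\subsection{Proof of Theorem \ref{th:msl}}
\label{app:msl}

Let $\v^t$ be the configuration used in slot $t$. Since no stream leads, $0\le-\d^{t-1}\le\y^t$ and $-\d^t=\y^t-\r^t$. Also $\langle\y^t,\r^t\rangle=\langle\y^t,\v^t\rangle$, and $\x^t$ is independent of $\d^{t-1}$. Expanding the squares gives
\begin{equation}
\E\|\d^t\|_2^2-\E\|\d^{t-1}\|_2^2\le2\,\E\langle\y^t,\lambdab-\v^t\rangle+2N.
\label{eq:drift}
\end{equation}
Let $w(\y)$ be the largest weight of a configuration. By Birkhoff's theorem, $\langle\y^t,\lambdab\rangle\le\rho\,w(\y^t)$. Averaging over the members of any subset gives $w(\y^t)\ge\|\y^t\|_1/N\ge\|\d^t\|_1/N$.

Suppose the frame begins at $t_0$, and let $t=t_0+u$ with $0\le u<P$. For MSL-pSEL($P$) and HOLD($P$),
\[
\langle\y^t,\v^t\rangle\ge\langle\y^t,\v^\star\rangle\ge w(\y^{t_0})-Nu,
\]
because at most $N$ packets leave per slot. At most $N$ targets appear per slot in expectation, so $\E w(\y^t)\le\E w(\y^{t_0})+Nu$. The right side of (\ref{eq:drift}) is therefore at most
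\[
-\frac{2(1-\rho)}{N}\,\E\|\d^t\|_1+4Nu+2N.
\]
The average of $4Nu+2N$ over a frame is $2NP$. Summing over $t$ gives $D\le N^2P/(1-\rho)$.

For MSL-SS under uniform loading, $\langle\y^t,\v^t\rangle\ge\|\y^t\|_1/N$ and $\langle\y^t,\lambdab\rangle=\rho\|\y^t\|_1/N$. Summing (\ref{eq:drift}) gives $D\le N^2/(1-\rho)$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:worst}}
\label{app:worst}

We use two lemmas, neither of which depends on the subsets being circular. The first shows that many pairs of packets share a piece. The second shows that such pairs are costly when they come from one VOQ.

\begin{lemma}
\label{lem:count}
Let $1/P<\alpha<1$, $\gamma=\alpha-1/P$ and $p=\lceil2/\gamma\rceil P$. Suppose each piece $J$ is assigned a number $z_J\ge0$, with $\E\sum_Jz_J\ge\alpha T-o(T)$. Then
\[
\E\sum_Jz_J(z_J-1)\ge\alpha\gamma^2pT/12-o(T).
\]
\end{lemma}

\begin{IEEEproof}
We have $\nu\le2/P$ and $\nu\le\alpha-\gamma/2$. Put $z_0=\alpha/\nu>1$. Sum the inequality $z(z-1)\ge(2z_0-1)z-z_0^2$ over the pieces and apply (\ref{eq:pieces}). Up to $o(T)$, the expectation is at least
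\[
(2z_0-1)\alpha T-z_0^2\nu T=\frac{\alpha(\alpha-\nu)}{\nu}\,T\ge\frac{\alpha\gamma PT}{4}.
\]
Finally, $P\ge\gamma p/3$, because $\lceil2/\gamma\rceil\le3/\gamma$.
\end{IEEEproof}

\begin{lemma}
\label{lem:burst}
Mark $nm$ VOQs, each of rate $\rho/m$. A {\em twin pair} is an ordered pair of distinct complete packets of the same marked VOQ that leave in the same piece. Suppose the expected number of twin pairs is at least $\kappa npT-o(T)$, where $\kappa m\ge8\rho^2$. Then
\[
D\ge\frac{\kappa^2nmp}{32\rho^2}.
\]
\end{lemma}

\begin{IEEEproof}
Let $L=\kappa mp/(4\rho^2)\ge2p$. Consider ordered pairs of distinct targets in $\{1,\ldots,T\}$ that belong to the same marked VOQ and are at most $L$ slots apart. Their expected number is at most
\[
nm(\rho/m)^2\cdot2LT=\kappa npT/2.
\]
So, in expectation, at least $\kappa npT/2-o(T)$ twin pairs have targets more than $L$ slots apart.

The departures of such a pair are fewer than $p$ slots apart, so its two displacements sum to at least $L-p\ge L/2$. A packet belongs to fewer than $2p$ twin pairs. By Lemma \ref{lem:pair},
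\[
D\ge\frac1{2p}\cdot\frac L2\cdot\frac{\kappa np}{2}=\frac{\kappa^2nmp}{32\rho^2}.
\]
\end{IEEEproof}

Now consider the dilated load. Take $\alpha=\rho$ and choose $p$ as in Lemma \ref{lem:count}. Mark the $nm$ VOQs of positive rate. Every complete packet belongs to a marked VOQ, since the others have no targets.

We claim that, for each nonzero $s\in\Z_N$, at most $2(m-1)$ outputs $j$ have inputs $i,i'\in I_j$ with $i-i'\equiv s\pmod N$. Since $|i-i'|<N/2$, the residue $s$ determines the integer $i-i'$. Moreover,
\[
i-i'\equiv j(u-u')\pmod{n+1},\qquad 0<|u-u'|<m.
\]
Since $n+1$ is prime, each of the $2(m-1)$ possible values of $u-u'$ determines $j$. This proves the claim.

For each output $j\in\{1,\ldots,n\}$, apply Lemma \ref{lem:count} with $z_J$ equal to the number of complete packets that leave $j$ during $J$. Its hypothesis holds by Lemma \ref{lem:pair}. In expectation, there are thus at least $\rho\gamma^2npT/12-o(T)$ ordered pairs of distinct complete packets that leave the same output in the same piece.

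If such a pair is not a twin pair, its packets come from distinct inputs $i,i'\in I_j$. They leave in slots $t,t'$ with $s_t-s_{t'}\equiv i-i'\not\equiv0\pmod N$. By the claim, a given ordered pair of slots produces at most $2(m-1)\le\rho\gamma^2n/24$ such pairs of packets. At most $pT$ ordered pairs of slots lie in a common piece. The expected number of twin pairs is therefore at least $\kappa npT-o(T)$, with $\kappa=\rho\gamma^2/24$.

For $n\ge9216/\gamma^4$ we have $\kappa m\ge8\rho^2$. Lemma \ref{lem:burst}, together with $m\ge\rho\gamma^2n/48$ and $p\ge2P/\gamma$, gives
\[
D\ge\frac{\gamma^4nmp}{18432}\ge\frac{\rho\gamma^5n^2P}{442368}.
\]
Finally, $n\ge N/5$ for $N\ge20$. Since $P$ is an integer greater than $1/\rho$, we also have $\gamma\ge\rho-1/(\lfloor1/\rho\rfloor+1)>0$. Hence $c$ and $N_0$ can be chosen to depend only on $\rho$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:heavy}}
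\label{app:heavy}

Take $\alpha=2\rho-1$, and choose $\gamma$ and $p$ as in Lemma \ref{lem:count}. Mark the VOQs with $i$ and $j$ both nonzero, so that $n=m=N-1$.

Consider a piece $J$ of length $\ell_J$. Let $h_J$ be the number of its slots in which a complete packet of VOQ $(0,0)$ leaves. By orthogonality, these $h_J$ slots all use the same configuration.

Fix an output $j\ne0$, and let $z_J$ count the complete packets that leave $j$ in those slots. They all come from one marked VOQ, so they form $z_J(z_J-1)$ twin pairs. At most $\ell_J-h_J$ other packets leave $j$ during $J$. By Lemma \ref{lem:pair},
\[
\E\sum_Jz_J\ge\rho T-(T-\rho T)-o(T)=\alpha T-o(T).
\]
Apply Lemma \ref{lem:count} at each output $j\ne0$. The hypothesis of Lemma \ref{lem:burst} then holds with $\kappa=\alpha\gamma^2/12$, provided $N-1\ge8\rho^2/\kappa$. Since $p\ge P$, we obtain
\[
D\ge\frac{\kappa^2(N-1)^2P}{32\rho^2}.
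\]
As before, $\gamma\ge\alpha-1/(\lfloor1/\alpha\rfloor+1)>0$, so the constants depend only on $\rho$.\hfill$\blacksquare$

\end{document}
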